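# A Two-Thirds Rule for the Gauss Pseudospectral Method on Singular Arcs

Claude

*Autonomous unpublished manuscript*

The Gauss pseudospectral method is analyzed for smooth nonlinear problems that are affine in a bounded scalar control and have endpoint equality constraints. The solution is assumed to consist of finitely many alternating bang and singular arcs, and to satisfy strict complementarity, a controllability condition, and Goh's second-order sufficient condition. The dynamics are collocated at $N$ Gauss points and the control has degree at most $\theta N$. If $\theta<2/3$, all discrete minimizers over a fixed neighborhood of the optimal state converge, although the scheme is given no information about the arcs. The errors are $O(N^{-3})$ in the cost, $O(N^{-1})$ in the sup-norm of the state, and $O(N^{-1/2})$ in a weighted $L^2$ norm of the control. An example shows that the controls can fail to converge for every $\theta\in[2/3,1)$. The standard method, with unrestricted nodal controls, has no local minimizer near the solution for large $N$ unless an explicit kernel is positive semidefinite. When the dynamics are analytic and the order of the arcs is known, a multiple-interval scheme with any $\theta<1$ has a local minimizer that converges exponentially fast.

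## I. Introduction

The Gauss pseudospectral method approximates the state of a control problem by a polynomial and enforces the dynamics at the Legendre-Gauss points. Hou, Hager, and Rao$^{1}$ stated a convergence theorem for unconstrained problems with a strongly convex Hamiltonian and a small state Jacobian. The analysis was developed in Ref. 2, extended to control constraints in Ref. 3, and extended to an $hp$ Radau scheme in Ref. 4. All these results require the Hessian of the Hamiltonian with respect to the control to be positive definite. Kang$^{5}$ obtains a rate for the optimal cost without coercivity, for feedback linearizable systems and with extra bounds in the discrete problem.

In many applications the control is a thrust, a feed rate, or a dose, and it enters linearly. The control Hessian is then zero, and the solution often contains singular arcs, on which the computed control is known to oscillate.$^{6,7}$ Proposed remedies include penalty methods in place of collocation,$^{6}$ regularization and low-order control representations (see Ref. 7 and its references), and the addition of the costate equations and singular arc conditions to the discrete problem.$^{8}$ Felgenhauer$^{9}$ proved first-order convergence of a time-stepping scheme for semilinear bang-singular-bang problems. We know of no earlier error estimate for the control computed by a pseudospectral method on a bang-singular problem.

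This paper identifies a cause of the oscillation and determines what fraction of the control modes must be discarded to prevent it. A control oscillation of unit amplitude and frequency $N$ raises the true cost by only about $N^{-2}$, so the optimizer can profit from any discretization error of that size. We show that the error in the final state is $O(N^{-3})$, uniformly over all admissible controls of degree at most $\theta N$, when $\theta<2/3$. We deduce convergence from this, and show that the constant $2/3$ is sharp. Neither a small Jacobian nor a convex Hamiltonian is needed.

The same ratio occurs in Orszag's rule$^{10}$ for removing aliasing from quadratic terms in fluid computations. Here the nonlinearity is arbitrary, and aliasing is only reduced to a level that the optimizer cannot exploit. Our second-order hypothesis is due to Goh$^{11}$ and, for bang-singular controls, to Aronna, Bonnans, Dmitruk, and Lotito.$^{12}$ Lemma 10 adapts the sufficiency theorem of Ref. 12 to controls that obey their bounds only at the Gauss points.

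## II. Convergence Analysis

For a function of the two endpoints we write $C[x]=C(x(-1),x(1))$. The continuous problem is

$$
\left.\begin{array}{ll}
\text{minimize} & C[x]\\
\text{subject to} & \dot x=f(x,u):=f_0(x)+uf_1(x),\quad |u(t)|\le1,\quad t\in[-1,1],\\
& g[x]=0,
\end{array}\right\}\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R$, and $g$ takes values in $\mathbb R^m$. Integral costs, explicit time dependence, and a free final time can be included by adding states.

Let $t_i$ and $\omega_i$, $1\le i\le N$, be the Gauss points and weights, and let $\mathcal P_k$ be the polynomials of degree at most $k$. The discrete problem is

$$
\left.\begin{array}{ll}
\text{minimize} & C[X]\quad\text{over } X\in\mathcal P_N^n,\ u\in\mathcal P_M\\
\text{subject to} & \dot X(t_i)=f(X(t_i),u(t_i)),\quad |u(t_i)|\le1,\quad 1\le i\le N,\\
& g[X]=0.
\end{array}\right\}\tag{2}
$$

The choice $M=N-1$ gives the standard method of Refs. 1–3. A smaller $M$ adds $N-1-M$ linear equations on the nodal controls, which set their highest Legendre coefficients to zero.

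Let $(x^*,u^*)$ be feasible for (1), and let $H(x,u,\lambda)=\lambda^{\mathsf T}f(x,u)$. We suppose that there are $\nu\in\mathbb R^m$ and a costate $\lambda^*$ such that, with $\ell=C+\nu^{\mathsf T}g$,

$$
\dot\lambda^*=-A^{\mathsf T}\lambda^*,\qquad(-\lambda^*(-1),\lambda^*(1))=\nabla\ell[x^*].
$$

Here and below,

$$
A=\nabla_xf(x^*,u^*),\quad B=f_1(x^*),\quad Q=\nabla_{xx}H(x^*,u^*,\lambda^*),\quad S=\nabla f_1(x^*)^{\mathsf T}\lambda^*.
$$

The switching function is $\Phi=B^{\mathsf T}\lambda^*$, and $\mathcal S$ is its zero set. Let $\mathcal V$ be the space of pairs $(\xi,v)\in\mathbb R^n\times L^\infty$ with $v=0$ outside $\mathcal S$. For such a pair, let $\dot z=Az+Bv$ with $z(-1)=\xi$, put $z_e=(z(-1),z(1))$, and define

$$
G(\xi,v)=\nabla g[x^*]z_e,\qquad
\mathcal Q(\xi,v)=z_e^{\mathsf T}\nabla^2\ell[x^*]z_e+\int_{-1}^1\left(z^{\mathsf T}Qz+2vS^{\mathsf T}z\right)dt.
$$

The norm of $L^p(-1,1)$ is written $\|\cdot\|_p$. The assumptions are as follows.

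**(A1)** The functions $f_0,f_1,C,g$ are $C^\infty$, and $f_0,f_1$ are globally Lipschitz.

**(A2)** The set $\mathcal S$ is a nonempty finite union of disjoint closed intervals of positive length, the *singular arcs*. On each of them $u^*$ is $C^\infty$, $|u^*|<1$, and $B\ne0$. On the components of $[-1,1]\setminus\mathcal S$, the *bang arcs*, $u^*=-\operatorname{sign}\Phi$.

**(A3)** $G$ maps $\mathcal V$ onto $\mathbb R^m$.

**(A4)** For some $\alpha>0$ and all $(\xi,v)\in\mathcal V$ with $G(\xi,v)=0$,

$$
\mathcal Q(\xi,v)\ge\alpha\left(|\xi|^2+\|y\|_2^2+y(1)^2\right),\qquad y(t)=\int_{-1}^tv .
$$

A point where two arcs meet is a *junction*. By (A2), $u^*$ jumps at each junction and never switches directly from one bound to the other. If $f$ is only locally Lipschitz, it can be cut off away from $x^*$. The results then concern discrete states in the region where $f$ is unchanged.

**Theorem 1.** *Suppose* (A1)–(A4) *hold, $0<\theta<2/3$, and $M=\lfloor\theta N\rfloor$. There are $\rho>0$ and $c$ such that, for all large $N$, the cost attains its minimum over the feasible points of* (2) *with $\|X-x^*\|_\infty\le\rho$, and every such minimizer $(X^N,u^N)$ satisfies*

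$$
\begin{gathered}
|C[X^N]-C[x^*]|\le cN^{-3},\qquad\|X^N-x^*\|_2\le cN^{-3/2},\qquad\|X^N-x^*\|_\infty\le cN^{-1},\\
\big\|\sqrt{1-t^2}\,(u^N-u^*)\big\|_2\le cN^{-1/2},\qquad\|u^N\|_\infty\le c.
\end{gathered}\tag{3}
$$

*In particular, $u^N\to u^*$ in $L^2$. If $(x^*,u^*)$ is the unique global minimizer of* (1) *and the constraint $g=0$ confines $x(-1)$ to a bounded set, then for large $N$ problem* (2) *has global minimizers, and all of them satisfy* (3).

When a junction is present, $x^*$ has a corner and $u^*$ has a jump. The three rates for the state and control in (3) are then those of best polynomial approximation.

**Theorem 2.** *There is a problem satisfying* (A1)–(A4)*, with a fixed initial state and a unique global minimizer, that has the following property. For each $\theta\in[2/3,1)$ there is an $\epsilon>0$ such that, for $M=\lfloor\theta N\rfloor$ and all large $N\equiv1\pmod 3$, every global minimizer of* (2) *has $\|u^N-u^*\|_2\ge\epsilon$. The same holds for the minimizers over any fixed neighborhood $\|X-x^*\|_\infty\le\rho$.*

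For the standard method, even local minimizers can be lost. Define

$$
K(t,s)=\frac{B(s)^{\mathsf T}S(t)-B(t)^{\mathsf T}S(s)}{s-t}.
$$

**Theorem 3.** *Suppose* (A1)–(A3) *hold and $M=N-1$. If $\iint K(t,s)\varphi(t)\varphi(s)\,dt\,ds<0$ for some smooth $\varphi$ with compact support in the interior of $\mathcal S$, then there is an $\epsilon>0$ such that, for all large $N$, every local minimizer of* (2) *satisfies*

$$
|X(-1)-x^*(-1)|+\|u-u^*\|_2\ge\epsilon .
$$

Section IX shows that an arbitrarily small reformulation of the problem always produces such a $\varphi$.

Finally, suppose that the order of the arcs is known, but the junction times $\tau_j^*$ are not. In the *multiple-interval scheme*, the junction times $\tau_j$ are variables. The state is continuous, has degree $N$ on each interval, and is collocated at the Gauss points of that interval. The control equals the appropriate bound on each bang interval. On each singular interval it has degree at most $M$ and obeys the bounds at the nodes. Let $T$ be the piecewise linear map that fixes $\pm1$ and sends $\tau_j^*$ to $\tau_j$.

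**Theorem 4.** *Suppose* (A1)–(A4) *hold, $f_0$ and $f_1$ are real analytic near the trajectory $x^*$, $0<\theta<1$, and $M=\lfloor\theta N\rfloor$. There are $c,\delta>0$ such that, for all large $N$, the multiple-interval scheme has a local minimizer with*

$$
|\tau-\tau^*|+\|X^N\circ T-x^*\|_\infty+\|u^N\circ T-u^*\|_\infty\le ce^{-\delta N}.
$$

## III. Overview of the Analysis

The approach of Ref. 1 rests on a uniform bound for the inverse of the linearized optimality system. No such bound is available on a singular arc, so we compare costs instead. Section IV shows that the discrete and exact final states agree to $O(N^{-3})$ for every admissible discrete control. Section V bounds the exact cost of these controls from below. Section VI constructs a feasible point whose cost is within $O(N^{-3})$ of the optimum and proves Theorem 1. Theorems 3, 4, and 2 are proved in Sections VII, VIII, and IX.

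Throughout, $N$ is large and $c$ is a generic constant independent of $N$. Integrals without limits are over $[-1,1]$. We write $\langle a,b\rangle_N=\sum_i\omega_ia(t_i)^{\mathsf T}b(t_i)$, with norm $\|\cdot\|_N$. Let $\mathcal Ia\in\mathcal P_{N-1}$ interpolate $a$ at the Gauss points, so that $\|\mathcal Ia\|_2=\|a\|_N$. Set

$$
\mathcal Ja(t)=\int_{-1}^t\mathcal Ia,\qquad
\mathcal E(a)=\int a-\sum_i\omega_ia(t_i),\qquad
E_k(a)=\inf_{p\in\mathcal P_k}\|a-p\|_\infty .
$$

Gauss quadrature is exact on $\mathcal P_{2N-1}$, so $|\mathcal E(a)|\le4E_{2N-1}(a)$ for continuous $a$. We use the following classical facts.

**(F1)** The Christoffel function $\Lambda_k(t)=\min\{\|q\|_2^2:q\in\mathcal P_{k-1},\ q(t)=1\}$ is uniformly comparable to $k^{-1}\sqrt{1-t^2}+k^{-2}$ on $[-1,1]$. Moreover, $\omega_i=\Lambda_N(t_i)$ and $\sum_{j<i}\omega_j<1+t_i<\sum_{j\le i}\omega_j$ (Refs. 13, 14).

**(F2)** If $a$ is Riemann integrable, then $\|a-\mathcal Ia\|_2\to0$ (Ref. 15).

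**(F3)** If $a\in C^1$ and $k$ is large, there is a $p\in\mathcal P_k$ with $p(\pm1)=a(\pm1)$ and $k\|a-p\|_\infty+\|\dot a-\dot p\|_\infty\le cE_{k-1}(\dot a)$. This is the simultaneous approximation theorem of Ref. 16, applied after subtracting a primitive of the best approximation to $\dot a$.

**(F4)** If $a$ is the second primitive of a function of bounded variation, there are $q^\pm\in\mathcal P_N$ with $q^-\le a\le q^+$ and $\int(q^+-q^-)\le cN^{-3}$ (Ref. 17).

**(F5)** With $\beta_k=(4k^2-1)^{-1/2}$, the orthonormal Legendre polynomials satisfy, for $k\ge1$,

$$
tp_k=(k+1)\beta_{k+1}p_{k+1}+k\beta_kp_{k-1},\qquad\int_{-1}^tp_k=\beta_{k+1}p_{k+1}-\beta_kp_{k-1}.
$$

Hence, if $q\perp\mathcal P_L$, the primitive $\int_{-1}^tq$ vanishes at $\pm1$ and has $L^2$ norm at most $\|q\|_2/L$.

**(F6)** Every $q\in\mathcal P_N$ satisfies $\|q\|_N\le\|q\|_2$ and $\int(1-t^2)\dot q^2\le N(N+1)\|q\|_2^2$, as its Legendre expansion shows. The inequalities of Nikolskii and Markov$^{18}$ give $\|q\|_{C^1}\le cN^3\|q\|_2$.

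By (A3) and density, we can fix a linear map $a\mapsto(\xi_a,v_a)$ from $\mathbb R^m$ to $\mathcal V$ such that

$$
G(\xi_a,v_a)=a,\quad\text{and } v_a\text{ is a polynomial on each singular arc.}\tag{4}
$$

## IV. Uniform Accuracy of the Collocation Equations

The first lemma takes the place of the smallness assumption on the Jacobian in Refs. 1–3.

**Lemma 5.** *For each $b\ge0$ there is a $c$ such that, for large $N$, every $z\in\mathcal P_N^n$ with $|\dot z(t_i)|\le b|z(t_i)|+r_i$, $1\le i\le N$, satisfies*

$$
\|z\|_\infty+\|\dot z\|_2\le c\,(|z(-1)|+\|r\|_N).
$$

*By symmetry, $z(-1)$ may be replaced by $z(1)$.*

*Proof.* Let $\chi_i$ be the indicator of $[-1,t_i)$, and let $\epsilon_N=\max_i\|\chi_i-\mathcal I\chi_i\|_2$. Change $\chi_i$ on an interval of length $h$ to a $C^1$ function $\chi$ with values in $[0,1]$ and slope at most $2/h$. By (F1) and (F3),

$$
\|\chi_i-\mathcal I\chi_i\|_2\le\|\chi_i-\chi\|_2+2\sqrt2\,E_{N-1}(\chi)+\|\chi-\chi_i\|_N\le\sqrt h+\frac c{Nh}+\sqrt{h+c/N}.
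$$

Thus $\epsilon_N\to0$. Exactness of the quadrature gives

$$
z(t_i)=z(-1)+\sum_{j<i}\omega_j\dot z(t_j)+\int(\chi_i-\mathcal I\chi_i)\dot z .
$$

By the discrete Gronwall inequality,

$$
\max_i|z(t_i)|\le e^{2b}\left(|z(-1)|+\sqrt2\|r\|_N+\epsilon_N\|\dot z\|_2\right).
$$

Also $\|\dot z\|_2=\|\dot z\|_N\le\sqrt2\,b\max_i|z(t_i)|+\|r\|_N$. For large $N$ these two inequalities bound $\|\dot z\|_2$, and hence $\|z\|_\infty$. ∎

Fix a control with $|u(t_i)|\le1$. By Lemma 5, the map that sends $X$ to $X(-1)$ and the $N$ collocation residuals has a derivative with uniformly bounded inverse. By Hadamard's theorem it is a diffeomorphism. The collocation equations therefore have exactly one solution for each initial value, and it depends smoothly on the data.

Given $(\xi,u)$, we denote by $X$ the collocation solution and by $x$ the exact solution, both starting from $x^*(-1)+\xi$. Applying Lemma 5 to $X-\hat x$ gives

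$$
\|X-\hat x\|_\infty\le c\|x-\hat x\|_N,\qquad\text{where }\hat x=x(-1)+\mathcal J\dot x.\tag{5}
$$

**Lemma 6.** *If $\theta<1$ and $M=\lfloor\theta N\rfloor$, then $\|u\|_\infty\le c\max_i|u(t_i)|$ for all $u\in\mathcal P_M$.*

*Proof.* Fix $t$, and let $q$ attain $\Lambda_{N-M}(t)$. Since $uq\in\mathcal P_{N-1}$,

$$
\Lambda_N(t)u(t)^2\le\|uq\|_2^2=\|uq\|_N^2\le\Lambda_{N-M}(t)\max_iu(t_i)^2 .
$$

By (F1), $\Lambda_{N-M}\le c\Lambda_N$. ∎

**Lemma 7.** *Let $u$ be continuous, and let $\tilde x,\tilde\lambda\in\mathcal P_N^n$ with $\tilde x(-1)=x(-1)$. Suppose that $u,x,X,\tilde x,\tilde\lambda$ are bounded independently of $N$. Put*

$$
s=\dot{\tilde\lambda}+\nabla_xf(\tilde x,u)^{\mathsf T}\tilde\lambda,\qquad\Delta=\|X-\tilde x\|_N+\|x-\tilde x\|_2 .
$$

*Then*

$$
|\tilde\lambda(1)^{\mathsf T}(X(1)-x(1))|\le|\mathcal E(H(\tilde x,u,\tilde\lambda))|+c\Delta(\|s\|_\infty+\Delta).
$$

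*Proof.* Let $Z=X-\tilde x$ and $r=\dot{\tilde x}-f(\tilde x,u)$. The quadrature is exact for the derivative of $\tilde\lambda^{\mathsf T}Z$, so

$$
\begin{aligned}
\tilde\lambda(1)^{\mathsf T}Z(1)&=\langle\dot{\tilde\lambda},Z\rangle_N+\langle\tilde\lambda,f(X,u)-f(\tilde x,u)-r\rangle_N\\
&=\langle s,Z\rangle_N-\langle\tilde\lambda,r\rangle_N+O(\Delta^2).
\end{aligned}
$$

The same identity holds for $x-\tilde x$, with integrals in place of sums. Subtract the two, and use $\mathcal E(\tilde\lambda^{\mathsf T}\dot{\tilde x})=0$. ∎

The next estimate is the source of the ratio $2/3$. Its constant does not involve any derivative of the control.

**Proposition 8.** *Let $0<\theta<2/3$ and $M=\lfloor\theta N\rfloor$. Uniformly for $\xi$ in a bounded set and $u\in\mathcal P_M$ with $|u(t_i)|\le1$,*

$$
\|X-x\|_\infty\le cN^{-1},\qquad\|X-x\|_2\le cN^{-2},\qquad|X(1)-x(1)|\le cN^{-3}.
$$

*Proof.* Put $L=\lfloor(2-3\theta)N/4\rfloor$ and $d_k=L+k(M+1)$. For large $N$,

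$$
d_1+d_2=2L+3M+3\le2N-1.\tag{6}
$$

In particular $d_1\le N$, and both $d_3$ and $d_2+L+1$ are at most $2N-1$.

*Step 1: approximation.* Let $\dot\lambda=-\nabla_xf(x,u)^{\mathsf T}\lambda$, where $\lambda(1)$ is any unit vector. By Lemma 6, $u$ is uniformly bounded, so $w=(x,\lambda)$ stays in a fixed compact set. The system for $w$ is affine in $u$. Hence, for each smooth $\psi$, there are smooth $\psi_0,\psi_1$ with

$$
\frac d{dt}\psi(w)=\psi_0(w)+u\psi_1(w).
$$

By (F3), $E_{d_0}(\psi(w))\le c/N$. Multiplication by $u$ raises degrees by at most $M$, so

$$
E_{d_{k+1}-1}\big(\psi_0(w)+u\psi_1(w)\big)\le E_{d_k}(\psi_0(w))+\|u\|_\infty E_{d_k}(\psi_1(w)).
$$

Using this and (F3) in turn, we find for all smooth $\psi,\psi_0,\psi_1$ and $k=1,2,3$ that

$$
E_{d_k-1}\big(\psi_0(w)+u\psi_1(w)\big)\le cN^{-k},\qquad E_{d_k}(\psi(w))\le cN^{-k-1}.\tag{7}
$$

Choose $\tilde w=(\tilde x,\tilde\lambda)$ of degree $d_1$ by (F3). The error $e=w-\tilde w$ vanishes at $\pm1$, and

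$$
\|\dot e\|_\infty\le cN^{-1},\qquad\|e\|_\infty+E_{d_2}(\dot e)\le cN^{-2},\qquad E_{d_2}(e)\le cN^{-3}.\tag{8}
$$

*Step 2: the state error.* Let $e_x=x-\tilde x$ and $z=\hat x-\tilde x=\mathcal J\dot e_x$. Then $\|\dot z\|_2=\|\dot e_x\|_N\le c/N$, so $\|z\|_\infty\le c/N$.

Let $z_0$ be the $L^2$ projection of $z$ on $\mathcal P_L^n$, and put $P_0=\int_t^1z_0$ and $P_1=\int_t^1(z-z_0)$. Integration by parts and exactness of the quadrature give

$$
\|z\|_2^2=\int\dot z^{\mathsf T}P_1+\langle\dot e_x,P_0\rangle_N=\int\dot z^{\mathsf T}P_1+\int e_x^{\mathsf T}z_0-\mathcal E(\dot e_x^{\mathsf T}P_0).
$$

Here $\|P_1\|_2\le\|z\|_2/L$ by (F5), while $P_0$ has degree at most $L+1$ and $\|P_0\|_\infty\le\sqrt2\|z\|_2$. By (6) and (8), each of the three terms is at most $cN^{-2}\|z\|_2$ in magnitude. Hence $\|z\|_N\le\|z\|_2\le cN^{-2}$.

Now (5) gives $\|X-\hat x\|_\infty\le cN^{-2}$. This proves the first two estimates, and shows that $\Delta\le cN^{-2}$ in Lemma 7.

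*Step 3: the endpoint error.* By (8), $\|s\|_\infty\le c/N$ in Lemma 7. Regarding $H$ as a function of $(w,u)$,

$$
H(\tilde w,u)=H(w,u)-\nabla_wH(w,u)^{\mathsf T}e+O(N^{-4}).
$$

By (7), $H(w,u)$ is within $cN^{-3}$ of $\mathcal P_{d_3}$. By (7) and (8), $\nabla_wH(w,u)=q_1+O(N^{-1})$ and $e=q_2+O(N^{-3})$, where $q_k$ has degree at most $d_k$. Since $e=O(N^{-2})$, the second term equals $q_1^{\mathsf T}q_2+O(N^{-3})$. By (6), $\mathcal E(H(\tilde w,u))=O(N^{-3})$. Lemma 7 gives the last estimate, because $\tilde\lambda(1)$ is an arbitrary unit vector. ∎

## V. Growth of the Cost

With a pair $(\xi,u)$ we associate

$$
y(t)=\int_{-1}^t(u-u^*),\qquad\zeta=(\xi,y,y(1)),\qquad\sigma=|\xi|+\|y\|_\infty .
$$

We regard $\zeta$ as an element of the Hilbert space $\mathcal Z=\mathbb R^n\times L^2\times\mathbb R$, with norm $\|\cdot\|$. Taking $u=u^*+v$ embeds $\mathcal V$ in $\mathcal Z$.

**Lemma 9.** *There are a bounded linear extension of $G$ to $\mathcal Z$ and a bounded quadratic extension of $\mathcal Q$ to $\mathcal Z$ with the following properties. First, $\mathcal Q(\zeta)=\int Ry^2+\mathcal Q_0(\zeta)$, where $R$ is continuous and $\mathcal Q_0$ is weakly sequentially continuous. Second, for $u\in L^\infty$ and small $\sigma$,*

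$$
|x(t)-x^*(t)|\le c(|y(t)|+\|\zeta\|),\qquad g[x]=G\zeta+O(\|\zeta\|^2),\tag{9}
$$

$$
\ell[x]-\ell[x^*]=\int\Phi(u-u^*)+\tfrac12\mathcal Q(\zeta)+O(\sigma\|\zeta\|^2).\tag{10}
$$

*Proof.* We use the familiar nonlinear form of Goh's transformation (compare Ref. 19). Let $\phi_s$ be the flow of $f_1$, and write $x(t)=\phi_{y(t)}(q(t))$. Then

$$
\dot q=F(q,y)+u^*f_1(q),\qquad F(q,s)=\nabla\phi_s(q)^{-1}f_0(\phi_s(q)).
$$

We have $F(\cdot,0)=f_0$ and $\partial_sF(\cdot,0)=\nabla f_0\,f_1-\nabla f_1\,f_0$. Differentiating $\Phi$ gives

$$
\dot\Phi=-\lambda^{*\mathsf T}\partial_sF(x^*,0).\tag{11}
$$

Let $\dot q_1=Aq_1+\partial_sF(x^*,0)y$ with $q_1(-1)=\xi$. Gronwall's inequality gives $\|q-x^*\|_\infty\le c\|\zeta\|$ and $\|q-x^*-q_1\|_\infty\le c\|\zeta\|^2$. This proves (9).

Next expand $\ell[x]=\ell(q(-1),\phi_{y(1)}(q(1)))$ to second order in $q(\pm1)-x^*(\pm1)$ and $y(1)$. By the costate equation, the linear part is

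$$
\Phi(1)y(1)+\int\lambda^{*\mathsf T}\big(\dot q-\dot x^*-A(q-x^*)\big).
$$

Insert the equation for $q$, and expand the integrand to second order in $(q-x^*,y)$. By (11), the terms that are still linear sum to

$$
\Phi(1)y(1)-\int\dot\Phi y=\int\Phi(u-u^*).
$$

In all the quadratic terms replace $q-x^*$ by $q_1$, and call their sum $\frac12\mathcal Q(\zeta)$. The total error is $O(\sigma\|\zeta\|^2)$.

The coefficient of $y^2$ in the integrand of $\mathcal Q$ is $R=\lambda^{*\mathsf T}\partial_s^2F(x^*,0)$. Every other term is an endpoint term or contains $q_1$, and $\zeta\mapsto q_1$ is compact into the continuous functions. This gives the stated form of $\mathcal Q$. Finally, differentiating (9) and (10) along $(\epsilon\xi,u^*+\epsilon v)$ at $\epsilon=0$ shows that $G$ and $\mathcal Q$ agree on $\mathcal V$ with the first and second variations defined in Section II. ∎

Let $\mathcal Z_0$ consist of those $(\xi,y,h)\in\mathcal Z$ for which $y$ is constant on each bang arc, the constant being $0$ on a bang arc containing $-1$ and $h$ on a bang arc containing $1$. On a singular arc, an $L^2$ function can be approximated by Lipschitz functions with prescribed end values. Thus $\mathcal V$ is dense in $\mathcal Z_0$. Correcting the approximations by (4), we obtain from (A4) that

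$$
\mathcal Q(\zeta)\ge\alpha\|\zeta\|^2\quad\text{on }\mathcal Z_0\cap\ker G,\qquad R\ge\alpha\quad\text{on }\mathcal S.\tag{12}
$$

For the second inequality, take $\zeta=(0,y,0)$, where $y$ is the normalized indicator of a subinterval of $\mathcal S$ shrinking to $t$. Then $\zeta$ tends weakly to zero, so its distance to $\mathcal Z_0\cap\ker G$ tends to zero, while $\mathcal Q(\zeta)\to R(t)$.

**Lemma 10.** *Let $0<\theta<1$ and $M=\lfloor\theta N\rfloor$. There are $\sigma_0,\kappa>0$ and $c$ such that, for large $N$,*

$$
\kappa\|\zeta\|^2\le\ell[x]-\ell[x^*]+c|g[x]|^2+cN^{-3}\tag{13}
$$

*whenever $u\in\mathcal P_M$, $|u(t_i)|\le1$ for all $i$, and $\sigma\le\sigma_0$. For measurable $u$ with $|u|\le1$ and $\sigma\le\sigma_0$, inequality* (13) *holds without its last term.*

*Proof.* Put $v=u-u^*$. By (A2), $\Phi v=\Phi u+|\Phi|$, which is nonnegative at the nodes. Let

$$
\Sigma=\langle\Phi,v\rangle_N=\sum_i\omega_i|\Phi(t_i)v(t_i)|.
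$$

By (11), $\dot\Phi$ is continuous, and it vanishes on $\mathcal S$. So $\Phi$ and $|\Phi|$ are $C^1$ and piecewise smooth, and (F4) applies to both. With $q^-\le\Phi\le q^+$, Lemma 6 gives

$$
|\mathcal E(\Phi u)|=|\mathcal E((\Phi-q^-)u)|\le2\|u\|_\infty\int(q^+-q^-)\le cN^{-3}.
$$

Likewise $\mathcal E(|\Phi|)=O(N^{-3})$. Therefore $\int\Phi v=\Sigma+O(N^{-3})$.

Suppose the first assertion is false. Then for each $k$ there are $N\ge k$ and $(\xi,u)$ with $\sigma\le1/k$ that violate (13) for $\kappa=1/k$ and $c=k$. Write $r=\|\zeta\|$. By (10),

$$
\Sigma+\tfrac12\mathcal Q(\zeta)+k|g[x]|^2+(k-c)N^{-3}<cr^2/k .
$$

Thus $r>0$ for large $k$. As $k\to\infty$, we have $r\to0$ and

$$
\Sigma+N^{-3}=O(r^2),\qquad g[x]=o(r),\qquad\limsup\mathcal Q(\zeta/r)\le0 .
$$

Pass to a subsequence along which $\zeta/r$ converges weakly to $\bar\zeta=(\bar\xi,\bar y,\bar h)$. By (9), $G\bar\zeta=0$.

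Let $\chi$ be smooth on $[-1,1]$ with compact support in one bang arc; the support may include $-1$ or $1$. On this support $|\Phi|$ is bounded away from zero, and $v$ agrees with a uniformly bounded polynomial of degree at most $M$. Since $2N-1-2M$ grows linearly in $N$, both $\mathcal E(\chi v)$ and $\mathcal E(\chi^2v^2)$ are $O(N^{-3})$. Hence

$$
\left|\int\chi v\right|+\int\chi^2v^2\le c(\Sigma+N^{-3})=O(r^2).
$$

On each compact subinterval of a bang arc, $y/r$ is therefore bounded in $H^1$ and its derivative tends weakly to zero. It converges uniformly there to a constant. It follows that $\bar\zeta\in\mathcal Z_0$.

By (12), $R\ge\alpha/2$ on a neighborhood of $\mathcal S$. Outside that neighborhood $y/r\to\bar y$ strongly. Consequently

$$
\begin{aligned}
\mathcal Q(\zeta/r)&=\mathcal Q(\bar\zeta)+\int R\,(y/r-\bar y)^2+o(1)\\
&\ge\alpha\|\bar\zeta\|^2+\frac\alpha2\|\zeta/r-\bar\zeta\|^2+o(1)\ge\frac\alpha2+o(1),
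\end{aligned}
$$

which is a contradiction. For measurable controls, use the same argument with $\Sigma=\int|\Phi v|$ and no quadrature errors. ∎

## VI. Proof of the Two-Thirds Rule

**Lemma 11.** *Under the hypotheses of Theorem* 1*, problem* (2) *has for large $N$ a feasible point $(\bar X,\bar u)$ whose associated $\bar\zeta$ and $\bar\sigma$ satisfy*

$$
|C[\bar X]-C[x^*]|+\|\bar\zeta\|^2\le cN^{-3},\qquad\bar\sigma+\|\bar u-u^*\|_2^2\le cN^{-1}.
$$

*Proof.* Let $k(s)$ be the Jackson kernel proportional to $(\sin(js/2)/\sin(s/2))^6$, where $j=\lfloor M/3\rfloor$, with integral one over $[-\pi,\pi]$. It is an even nonnegative trigonometric polynomial of degree at most $M$, and$^{18}$

$$
\int_{-\pi}^\pi|s|^pk(s)\,ds\le cN^{-p},\qquad p=1,2,3.\tag{14}
$$

For small $a\in\mathbb R^m$, the function $W(\vartheta)=(u^*+v_a)(\cos\vartheta)$ is bounded by one and has uniformly bounded variation. Define $u_a(\cos\vartheta)=(k*W)(\vartheta)$. Then $u_a\in\mathcal P_M$ and $|u_a|\le1$. By (14), $\|u_a-u^*-v_a\|_2^2\le2\|u_a-u^*-v_a\|_1\le c/N$.

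We have $k*W-W=\Psi'$, where

$$
\Psi(\vartheta)=\frac12\int_{-\pi}^\pi k(s)\int_0^s\big(W(\vartheta+r)-W(\vartheta-r)\big)\,dr\,ds .
$$

By (14), $\Psi$ is $O(N^{-1})$ in the sup-norm and $O(N^{-2})$ in $L^1(0,\pi)$. Integration by parts gives

$$
\int_{-1}^{\cos\vartheta}(u_a-u^*-v_a)=-\Psi(\vartheta)\sin\vartheta-\int_\vartheta^\pi\Psi(s)\cos s\,ds .
$$

This primitive is $O(N^{-1})$ uniformly, is $O(N^{-3/2})$ in $L^2$, and is $O(N^{-2})$ at $t=1$. So the element $\zeta_a$ associated with $(\xi_a,u_a)$ differs from the image of $(\xi_a,v_a)$ in $\mathcal Z$ by $O(N^{-3/2})$.

If $\Phi(\cos\vartheta)\ne0$ and $W(\vartheta+s)\ne W(\vartheta)$, then $\vartheta$ is within $|s|$ of the angle of a junction. In that case $|\Phi(\cos\vartheta)|\le cs^2$. Hence

$$
\left|\int\Phi(u_a-u^*)\right|\le c\int_{-\pi}^\pi|s|^3k(s)\,ds\le cN^{-3}.\tag{15}
$$

Let $X_a$ and $x_a$ be the discrete and exact states for $(\xi_a,u_a)$. By Proposition 8, (4), and (9),

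$$
g[X_a]=a+O(N^{-3/2}+|a|^2).
$$

Brouwer's theorem, applied to $a\mapsto a-g[X_a]$, gives $a=O(N^{-3/2})$ with $g[X_a]=0$. For this $a$, Proposition 8, (10), and (15) give

$$
C[X_a]=\ell[X_a]=\ell[x_a]+O(N^{-3})=C[x^*]+O(N^{-3}).
$$

Take $(\bar X,\bar u)=(X_a,u_a)$. ∎

*Proof of Theorem* 1. Consider any feasible points of (2) with $N\to\infty$ and bounded initial values. By Lemma 6, along a subsequence the initial values converge and the controls converge weak-$*$ to some $u^\infty$. Since $f$ is affine in $u$, the exact states converge uniformly to a trajectory $x^\infty$ of $u^\infty$. By Proposition 8, so do the discrete states. For every polynomial $q\ge0$ and large $N$,

$$
\left|\int qu\right|=|\langle q,u\rangle_N|\le\int q .
$$

Hence $|u^\infty|\le1$, and $(x^\infty,u^\infty)$ is feasible for (1).

If $x^\infty=x^*$, then $u^\infty=u^*$ because $B$ never vanishes, and so $\sigma\to0$. It follows that there is a $\rho>0$ such that, for large $N$, every feasible point with $\|X-x^*\|_\infty\le\rho$ has $\sigma\le\sigma_0$. These feasible points form a compact set. It contains $(\bar X,\bar u)$, by (9) and Proposition 8.

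Let $(X^N,u^N)$ minimize the cost over this set, and let $x$ be the corresponding exact state. Proposition 8 gives $g[x]=O(N^{-3})$ and $\ell[x]=C[X^N]+O(N^{-3})$. By Lemmas 10 and 11,

$$
\kappa\|\zeta\|^2-cN^{-3}\le C[X^N]-C[x^*]\le cN^{-3}.
$$

This proves the cost estimate and gives $\|\zeta\|\le cN^{-3/2}$.

By Lemma 6, $\|u^N\|_\infty\le c$, so $y$ is uniformly Lipschitz. Since $y(-1)=0$, we get $\|y\|_\infty^3\le c\|y\|_2^2\le cN^{-3}$. Both state estimates now follow from (9) and Proposition 8.

The polynomial $\int_{-1}^t(u^N-\bar u)$ has $L^2$ norm at most $\|\zeta\|+\|\bar\zeta\|\le cN^{-3/2}$. By (F6),

$$
\int(1-t^2)(u^N-\bar u)^2\le c/N .
$$

Together with Lemma 11, this gives the control estimate.

Under the additional hypotheses of the theorem, the whole feasible set of (2) is compact and nonempty. Any subsequential limit of global minimizers is feasible for (1), and by Lemma 11 its cost is at most $C[x^*]$. The limit is therefore $(x^*,u^*)$. So for large $N$ all global minimizers satisfy $\|X-x^*\|_\infty\le\rho$. ∎

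## VII. Failure of the Standard Method

We evaluate the discrete second variation on modulations of the highest control mode $P=p_{N-1}$. For a nodal vector $V$, define the step function $\mathcal RV(t)=\sum_{t_j\le t}\omega_jV_j$. For every nodal vector $W$, exactness of the quadrature gives

$$
\langle\mathcal JV,W\rangle_N=\sum_j\omega_jV_j^{\mathsf T}\int_{t_j}^1\mathcal IW=\int(\mathcal RV)^{\mathsf T}\mathcal IW.\tag{16}
$$

In particular $\|\mathcal JV\|_N\le\|\mathcal RV\|_2$. Also $\mathcal JV(1)=\mathcal RV(1)$.

Call a sequence of scalar nodal vectors *oscillatory* if $\|V\|_N\le c$ and $\|\mathcal RV\|_\infty\le c/N$. For $a\in H^1$, integration by parts gives $\mathcal R(aV)=a\,\mathcal RV-\int_{-1}^t\dot a\,\mathcal RV$. So, for oscillatory $V$,

$$
\|\mathcal R(aV)\|_\infty\le cN^{-1}\|a\|_{H^1}.\tag{17}
$$

If $a$ and $b$, which may depend on $N$, are bounded in $H^1$, then also

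$$
N\langle\mathcal J(aV),bV\rangle_N=\int(N\mathcal RV)\,a^{\mathsf T}\mathcal I(bV)+o(1).\tag{18}
$$

Indeed, by (16) the omitted term pairs $N\int_{-1}^t\dot a\,\mathcal RV$, which stays in a compact subset of $L^2$, with $\mathcal I(bV)$. The latter is bounded in $L^2$. It tends weakly to zero because $\int q\,\mathcal I(bV)=\mathcal R(qbV)(1)=O(1/N)$ for each fixed polynomial $q$.

**Lemma 12.** *The sequence $P=p_{N-1}$ is oscillatory. With $d\mu=\frac2\pi\sqrt{1-t^2}\,dt$, all $a,b\in C^1$ satisfy*

$$
\lim_{N\to\infty}\int(N\mathcal RP)\,a^{\mathsf T}\mathcal I(bP)=\frac14\iint\frac{a(s)^{\mathsf T}b(t)-a(t)^{\mathsf T}b(s)}{s-t}\,d\mu(s)\,d\mu(t).\tag{19}
$$

*Proof.* We have $\|P\|_N=1$. The standard formulas for the weights$^{13}$ give

$$
\omega_jP(t_j)=\frac1{N\beta_N\dot p_N(t_j)},\qquad\frac1{\dot p_N(t_j)^2}=\frac{(1-t_j^2)\omega_j}{2N+1}.
$$

So the numbers $\omega_jP(t_j)$ alternate in sign and are $O(1/N)$. Their magnitudes decrease as $|t_j|$ increases, because $(1-t^2)\dot p_N^2+N(N+1)p_N^2$ has derivative $2t\dot p_N^2$. Their partial sums are therefore $O(1/N)$.

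Both sides of (19) are bilinear and are bounded in the $C^1$ norms, uniformly in $N$. It suffices to take $a=U_j$ and $b=U_k$, the Chebyshev polynomials of the second kind, which are orthonormal for $\mu$.

We use (F5), the limit $i\beta_i\to1/2$, and $p_N(t_i)=0$. By induction on $j$, at the nodes $U_jP$ is a combination of $p_{N-1},\dots,p_{N-1-j}$ in which the last coefficient tends to one and the others tend to zero. By (18) and (F5), the left side of (19) is $\frac12(\delta_{k,j-1}-\delta_{k,j+1})$. The classical identity

$$
\text{p.v.}\int\frac{U_j(s)}{s-t}\,d\mu(s)=U_{j-1}(t)-U_{j+1}(t),\qquad U_{-1}=0,
$$

gives the same value for the right side. ∎

*Proof of Theorem* 3. Suppose that, along a sequence $N\to\infty$, there are local minimizers with $X^N(-1)\to x^*(-1)$ and $\|u^N-u^*\|_2\to0$.

*Step 1: the discrete second-order condition.* By (F2), $\|u^N-u^*\|_N\to0$, and $x^*(-1)+\mathcal Jf(x^*,u^*)$ tends uniformly to $x^*$. Apply Lemma 5 to the difference between this polynomial and $X^N$. It shows that $X^N\to x^*$ uniformly and that $X^N$ is bounded in $H^1$.

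Call $t_i$ *free* if $t_i\in\mathcal S$ and $|u^N(t_i)|<1$. The nodes in $\mathcal S$ that are not free have total weight $o(1)$. Fix the controls at all nodes that are not free, and eliminate the state. Locally this leaves a problem constrained only by $g[X]=0$. The derivative of the state in a direction $(\xi,V)$ is the polynomial $z$ with

$$
\dot z(t_i)=A^N(t_i)z(t_i)+B^N(t_i)V_i,\qquad z(-1)=\xi .
$$

A superscript $N$ on a coefficient means evaluation along the discrete solution.

Let $v_a^N$ equal $v_a$ at the free nodes and zero at the others. The comparison used for $X^N$ shows that the state derivative $z_a^N$ in the direction $(\xi_a,v_a^N)$ converges uniformly to its continuous counterpart, and that $\|z_a^N\|_{H^1}\le c|a|$. The derivative of $g[X]$ in this direction is thus $a+o(|a|)$. So the constraint gradients are independent, and a Lagrange multiplier $\nu^N$ exists. The continuous derivative of $\ell$ in the direction $(\xi_a,v_a)$ is $\int\Phi v_a=0$. Comparing this with discrete stationarity gives $\nu^N\to\nu$.

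Let $\ell^N=C+(\nu^N)^{\mathsf T}g$. Define $\lambda^N\in\mathcal P_N^n$ by

$$
\dot\lambda^N(t_i)=-A^N(t_i)^{\mathsf T}\lambda^N(t_i),\qquad\lambda^N(1)=\nabla_{x(1)}\ell^N[X^N].
$$

The same comparison, backward in time, shows that $\lambda^N\to\lambda^*$ uniformly and that $\lambda^N$ is bounded in $H^1$. Hence $B^N\to B$ and $S^N\to S$ uniformly, and both are bounded in $H^1$.

Differentiate the collocation equations twice, pair with $\lambda^N$, and use exactness of the quadrature. The Hessian of $\ell^N[X]$ is

$$
\mathcal Q_N(\xi,V)=z_e^{\mathsf T}\nabla^2\ell^N[X^N]z_e+\langle z,Q^Nz\rangle_N+2\langle z,S^NV\rangle_N .
$$

It is nonnegative whenever $V$ is supported on the free nodes and $(\xi,V)$ satisfies the linearized endpoint constraint.

*Step 2: a negative direction.* Divide the given $\varphi$ by the density of $\mu$, so that $\iint K\varphi\varphi\,d\mu\,d\mu<0$. Put $\Gamma_j=\varphi(t_j)\mathcal RP(t_j)$ if $t_j$ and $t_{j+1}$ are both free. Put $\Gamma_j=0$ otherwise, including for $j=0$ and $j=N$. Define

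$$
V_j=(\Gamma_j-\Gamma_{j-1})/\omega_j .
$$

Then $V$ is supported on the free nodes, and $\mathcal RV=\Gamma_j$ on $[t_j,t_{j+1})$.

Near the support of $\varphi$, (F1) gives $\omega_j\ge1/(cN)$ and $t_{j+1}-t_j\le c/N$. So $V_j$ and $P(t_j)$ are bounded there, and only $o(N)$ nodes there are not free. Except at those nodes and their neighbors, $V_j=\varphi(t_j)P(t_j)+O(1/N)$. Thus $V$ is oscillatory, and

$$
\|V-\varphi P\|_N\to0,\qquad N\|\mathcal RV-\varphi\,\mathcal RP\|_2\to0.\tag{20}
$$

Write the state derivative in the direction $(0,V)$ as $z=\mathcal J(B^NV)+w$. Then $w(-1)=0$ and $\dot w(t_i)=A^N(t_i)z(t_i)$. By (16), (17), and Lemma 5,

$$
\|w\|_{H^1}+\|z\|_N+|z(1)|\le c/N .
$$

By (17) again, $\langle w,S^NV\rangle_N=O(N^{-2})$. Now (18)–(20) give

$$
N\mathcal Q_N(0,V)=2N\langle\mathcal J(B^NV),S^NV\rangle_N+o(1)\longrightarrow\frac12\iint K(t,s)\varphi(t)\varphi(s)\,d\mu\,d\mu<0 .
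$$

Since $z(1)=O(1/N)$, the linearized endpoint constraint can be met by adding $(\xi_a,v_a^N)$ with $a=O(1/N)$. This changes $\mathcal Q_N$ by $O(N^{-2})$. Indeed, $\langle z_a^N,S^NV\rangle_N$ is covered by (17), and every other new term is a product of two factors of size $O(1/N)$. So $\mathcal Q_N$ is negative in a feasible direction, which contradicts Step 1. ∎

## VIII. Exponential Convergence

*Proof of Theorem* 4. Differentiating (11) on a singular arc gives $0=\ddot\Phi=\psi(x^*,\lambda^*)-Ru^*$, where $\psi$ and $R$ are analytic functions of $(x^*,\lambda^*)$. By (12), $R>0$ there. Hence $(x^*,\lambda^*)$ solves an analytic differential equation on every arc, and $x^*$ and $u^*$ extend analytically to the closure of each arc.

After composition with $T$, the dynamics become

$$
\dot x=\dot Tf(x,u^*+v),\qquad v=u\circ T-u^*,
$$

on the fixed arcs of $u^*$. Here $\dot T$ is constant on each arc, and $v=0$ on the bang arcs. We work in the set where

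$$
\eta:=|\xi|+|\tau-\tau^*|+\|v\|_\infty\le N^{-7}.
$$

In this set $|u|\le1$ everywhere. The symbol $\varepsilon$ denotes any quantity that is uniformly $O(e^{-\delta N})$ for some $\delta>0$.

*Step 1: discretization error.* We claim that the discrete state is within $O(\eta)+\varepsilon$ of $x^*$, and that

$$
|X(1)-x(1)|\le c\eta^3+\varepsilon.\tag{21}
$$

The exact flow is Lipschitz. So it suffices to prove this on one arc, for a common initial value within $O(\eta)+\varepsilon$ of $x^*$.

Let $L=\lfloor(1-\theta)N/4\rfloor$. Every fixed analytic function on the closed arc is within $\varepsilon$ of $\mathcal P_L$, and $v$ is within $\varepsilon$ of $\mathcal P_M$. Let

$$
\dot z=Az+Bv+(\dot T-1)\dot x^*,
$$

where $x^*+z$ takes the given initial value. By variation of constants, $\dot x^*+\dot z$ is within $\varepsilon$ of a polynomial of degree $M+2L+1$. Integrating that polynomial gives $\tilde x$, of degree $M+2L+2\le N$, with the correct initial value and within $\varepsilon$ of $x^*+z$ in $C^1$. Its residual in the dynamics is $O(\eta^2)+\varepsilon$. By Gronwall's inequality and Lemma 5, both $x$ and $X$ are uniformly within $O(\eta^2)+\varepsilon$ of $\tilde x$.

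Take the solution of $\dot\lambda=-A^{\mathsf T}\lambda$ whose final value on the arc is a given unit vector. Approximate it to within $\varepsilon$ in $C^1$ by $\tilde\lambda$ of degree $L+1$ with the same final value. In Lemma 7, applied to $\dot Tf$ on the arc, we then have $s=O(\eta)+\varepsilon$ and $\Delta=O(\eta^2)+\varepsilon$. A second-order Taylor expansion about $(x^*,u^*)$ shows that $\tilde\lambda^{\mathsf T}f(\tilde x,u^*+v)$ is within $O(\eta^3)+\varepsilon$ of a polynomial of degree $2M+6L+5\le2N-1$. This proves (21).

*Step 2: an inverse estimate.* Let $y$ and $\zeta$ be associated with $(\xi,u)$ in the original time variable. Put $d(t)=T(t)-t$ and

$$
\hat y(t)=\int_{-1}^t(v+u^*\dot d)-u^*(t)d(t).
$$

A change of variables gives

$$
y(T(t))-\hat y(t)=\int_{-1}^tv\dot d-\int_t^{T(t)}\big(u^*(s)-u^*(t)\big)\,ds .
$$

This is $O(\eta)$ within distance $c\eta$ of a junction, and $O(\eta^2)$ elsewhere. Hence $\|\hat y\|_2\le c(\|\zeta\|+\eta^{3/2})$.

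On each arc, the derivative of $\hat y$ is $v-\dot u^*d$, which is within $\varepsilon$ of $\mathcal P_{N-1}$. By (F6), the $C^1$ norm of $\hat y$ on each arc is at most $cN^3\|\hat y\|_2+\varepsilon$. The jump of $\hat y$ at $\tau_j^*$ equals $\tau_j^*-\tau_j$ times the nonzero jump of $u^*$. So these $C^1$ norms bound first $|\tau-\tau^*|$ and then $\|v\|_\infty$. We obtain $\eta\le cN^3(\|\zeta\|+\eta^{3/2})+\varepsilon$. Since $N^3\eta^{1/2}\le N^{-1/2}$,

$$
\eta\le cN^3\|\zeta\|+\varepsilon.\tag{22}
$$

*Step 3: minimization.* Take $\tau=\tau^*$ and $\xi=\xi_a$. On each singular arc let $u$ be $v_a$ plus the best approximation to $u^*$ from $\mathcal P_M$. By (4) and (21), $g[X]=a+O(|a|^2)+\varepsilon$. Brouwer's theorem gives a feasible point with $\eta\le\varepsilon$ and cost at most $C[x^*]+\varepsilon$.

Now minimize the cost over the compact set of feasible points with $\eta\le N^{-7}$. At a minimizer, (21) and the second assertion of Lemma 10 give $\|\zeta\|^2\le c\eta^3+\varepsilon$. By (22),

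$$
\eta^2\le cN^6\eta^3+\varepsilon\le cN^{-1}\eta^2+\varepsilon .
$$

So $\eta\le\varepsilon$. The restriction $\eta\le N^{-7}$ is therefore inactive, and the point is a local minimizer. The state estimate follows from Step 1. ∎

## IX. Examples

In both examples the integral cost and, where needed, the time are treated as extra states. The dynamics are cut off for large states so that (A1) holds. The cutoff does not affect feasible points.

### A. Sharpness of the ratio 2/3

*Proof of Theorem* 2. Consider

$$
\text{minimize }\int x^2(1+128u)\,dt\quad\text{subject to}\quad\dot x=u,\quad|u|\le1,\quad x(\pm1)=0.
$$

On the feasible set the cost equals $\int x^2$, so $(x^*,u^*)=(0,0)$ is the unique global minimizer. Here $\mathcal S=[-1,1]$, and $\mathcal Q=2\|y\|_2^2$ on $\ker G$, where $\xi=0$ and $y(1)=0$. Thus (A1)–(A4) hold. At a feasible point of (2) we have $\dot X=u$ identically, and the discrete cost is

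$$
J_N=\|X\|_N^2-128\,\mathcal E(X^2u).
$$

Let $N\equiv1\pmod3$ and $d=(2N+1)/3$. With $T_k$ the Chebyshev polynomials of the first kind, set

$$
X=\frac{T_d-T_{d-2}}{4d},\qquad u=\dot X=\frac{(d-2)T_{d-1}+U_{d-1}}{2d}.
$$

Then $X(\pm1)=0$, $|X|\le1/(2d)$, and $|u|\le1$. The degree of $u$ is $2(N-1)/3\le M$, so this point is feasible. For large $N$ it lies in any fixed neighborhood of the optimal state.

The polynomial $X^2u$ has degree $2N$ and leading coefficient $4^N/(256d^2)$. The number $\mathcal E(t^{2N})$ is the squared norm of the monic Legendre polynomial of degree $N$, which is $2\prod_{k=1}^N(k\beta_k)^2\ge2\cdot4^{-N}$. Hence $\mathcal E(X^2u)\ge1/(128d^2)$, and

$$
J_N\le\frac1{2d^2}-\frac1{d^2}\le-\frac1{2N^2}.\tag{23}
$$

Now let $(X,u)$ be any feasible point, and put $L=\lfloor(1-\theta)N\rfloor$. Write $X=p+q$, where $p(-1)=0$ and $\dot p$ is the $L^2$ projection of $u$ on $\mathcal P_L$. For large $N$, the polynomial $(X^2-q^2)u=p(X+q)u$ has degree at most $2M+L+2\le2N-1$. By (F5), (F6), and Lemma 6,

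$$
|\mathcal E(X^2u)|=|\mathcal E(q^2u)|\le2\|u\|_\infty\|q\|_2^2\le cN^{-2}\|u\|_2^2 .
$$

Thus $J_N\ge-cN^{-2}\|u\|_2^2$. Every minimizer satisfies (23), so its control is bounded away from zero in $L^2$. ∎

### B. A bang-singular-bang problem

Consider

$$
\text{minimize }\int(x^2+txu)\,dt\quad\text{subject to}\quad\dot x=u,\quad|u|\le1,\quad x(\pm1)=\tfrac12 .
$$

On the feasible set the cost is $\frac14+\frac12\int x^2$, and the unique solution is $x^*(t)=\max(|t|-\frac12,0)$. One finds $\dot\Phi=-x^*$, $\mathcal S=[-\frac12,\frac12]$, and $\mathcal Q=\|y\|_2^2$ on $\ker G$. So (A1)–(A4) hold.

Here $B(s)^{\mathsf T}S(t)=t$, and therefore $K\equiv-1$. By Theorem 3, the standard method has no local minimizer near the solution for large $N$, even though the cost is strictly convex on the feasible set. By Theorem 1, all global minimizers converge once $M=\lfloor\theta N\rfloor$ with $0<\theta<2/3$. Theorem 4 also applies.

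The hypothesis of Theorem 3 can be produced in any problem satisfying (A1)–(A3). Let $w$ be smooth with compact support inside a singular arc, and add the running cost

$$
\frac d{dt}\left(\tfrac12w(t)|x-x^*(t)|^2\right),
$$

with $\dot x$ replaced by $f(x,u)$. This leaves the cost of every trajectory unchanged, but it replaces $K$ by

$$
K(t,s)-B(t)^{\mathsf T}B(s)\,\frac{w(t)-w(s)}{t-s}.
$$

For a smooth positive semidefinite kernel, the derivative $\partial_t^j\partial_s^j$ is nonnegative on the diagonal. For the new kernel, this derivative contains a negative multiple of $|B|^2w^{(2j+1)}$, and otherwise only lower derivatives of $w$. Hence, for each $j$, there is a $w$ of arbitrarily small $C^{2j}$ norm for which Theorem 3 applies.

## X. Conclusions

For scalar bang-singular problems satisfying (A1)–(A4), convergence of the Gauss pseudospectral method depends on the ratio of the control degree to the number of collocation points. Below $2/3$, the minimizers over a fixed neighborhood converge, with the rates of best polynomial approximation when a junction is present. From $2/3$ on, even global minimizers can fail to converge. With unrestricted nodal controls, a nearby local minimizer can exist for large $N$ only if the kernel $K$ is positive semidefinite. For analytic dynamics and a known order of arcs, variable junction times restore exponential convergence of a local minimizer at every ratio below one. The analysis does not cover several controls, direct switches between the bounds, singular arcs of higher order, or rates for the discrete costate.
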